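\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Asymptotic Normality for the Refined Estimator in
Time-varying Nonparametric Regression with Autoregressive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
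The main theorem of Li and Li (2020) gives the limit law of a three-step local
linear estimator in a regression with locally stationary regressors and
time-varying AR($p$) error. We prove this limit law from Fourier inversion of
the kernel, a covariance inequality and the martingale central limit theorem.
No exponential inequality, blocking argument or limit theory for the
intermediate estimators is needed. The original statement requires a
correction, because no bandwidth satisfies its hypotheses. We weaken the two
conflicting bandwidth requirements, remove several other conditions, and add
two conditions on conditional distributions. Two examples show that the
conclusion can fail if either added condition is omitted.
\end{abstract}

\section{Introduction}

When the errors of a nonparametric regression are serially correlated, part of
each error can be predicted from the past. Subtracting an estimate of that part
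from the response lowers the variance of a kernel smoother. For stationary data,
\citet{xiao} developed this idea with linear process errors, \citet{su} with
nonparametric autoregressive errors, and \citet{liu} with ARMA errors.

Local stationarity \citep{dahlhaus} allows the law of the data to drift with
time. Kernel regression in that setting was studied by \citet{vogt}. Recently,
\citet{matsuoka} obtained uniform rates for a trend model with time-varying
AR(1) error, without random regressors and without re-estimating the trend.

This paper concerns the model
\begin{equation}\label{model}
Y_t=g(t/T,X_t)+e_t,\qquad e_t=\sum_{k=1}^p\phi_k(t/T)e_{t-k}+\epsilon_t,
\qquad t=1,\dots,T.
\end{equation}
Here $X_t$ is real and $E(e_t\mid X_t,X_{t-1},\dots)=0$. The $\epsilon_t$ are
i.i.d.\ with variance $\sigma^2>0$, and $E(\epsilon_t\mid\cF_t)=0$ for
$\cF_t=\sigma(X_j,e_{j-1}:j\le t)$. \citet{liyou} estimate $g$, then the
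$\phi_k$, then $g$ again, with bandwidths $h$, $h_e$ and $h^*$. Theorem~3.5 of
\citet{lili} states that the last, refined estimator has the normal limit it
would have if the errors were the $\epsilon_t$.

Their proof is the only one we know of for this model. It passes through the
uniform convergence theorem of \citet{vogt}, the blocking argument of
\citet{cai}, and a central limit theorem for the estimated $\phi_k$ based on
\citet{kim}. It has two defects. First, their condition (C9) requires both
\begin{equation}\label{conflict}
h=o(T^{-1/5})\qquad\text{and}\qquad T^{-2/5}h^{-2}\log T\to0 .
\end{equation}
These are incompatible, so the theorem as printed holds only vacuously. Second,
step (iv) of the proof bounds the effect of the preliminary estimator by its
uniform rate $\{\log T/(Th^2)\}^{1/2}+h^2$. A bound $o(T^{-1/3})$ is needed, and
no choice of $h$ gives it.

We prove the whole conclusion of that theorem: the joint limit for $g$ and its
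two derivatives, with the same bias and covariance, for every $p$. Each
requirement in \eqref{conflict} is replaced by a weaker one, giving the range
$T^{-5/24}\ll h\ll T^{-1/6}$. The mixing and moment conditions are not
strengthened, and the regressors need not be independent of the errors. We do add
two hypotheses, (A1) and (A2) below. Some addition is unavoidable, since the
printed theorem becomes false when either half of \eqref{conflict} is deleted.

The proof uses one device throughout. Writing the kernel as a Fourier integral
bounds the supremum of a kernel average by an integral of ordinary sums. It also
turns a double kernel sum into an integral of products of two ordinary sums. In
both cases a variance bound finishes the estimate. The resulting rates are not
sharp, but they suffice because only $O(T^{5/6})$ observations affect the
estimator at a given point.

The first use of Fourier inversion goes back to \citet{parzen}, and for dependent
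data to \citet{bierens} and \citet{andrews}. The second is known in the theory of
V-statistics \citep{zhou,shen}. The principle that a second smoothing averages
out the preliminary error is that of \citet{xiao}. Our contribution is to show
that these elementary bounds, localized in time, control all three steps.

Section~\ref{sec:proc} defines the estimators and Section~\ref{sec:main} gives
the proof. Section~\ref{sec:ex} contains the two counterexamples, on which the
proof does not depend, and Section~\ref{sec:con} concludes.

\section{Notations and estimation procedure}\label{sec:proc}

Write $P_t=(t/T,X_t)$, $\bphi=(\phi_1,\dots,\phi_p)^\top$ and $b=h^*$. For a
kernel $K$ let $\mu_j=\int y^jK(y)\,dy$ and $\nu_j=\int y^jK(y)^2\,dy$. For
$w\in\mathbb R^2$ put
\[
\zeta(w)=(1,w_1,w_2)^\top,\qquad L(w)=K(w_1)K(w_2)\zeta(w).
\]
Given a function $F$, a sequence $\xi=(\xi_t)$, a bandwidth $a$ and a point
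$z=(v,y)$, define
\[
S_a[F,\xi](z)=\frac1{Ta^2}\sum_tF\Big(\frac{P_t-z}{a}\Big)\xi_t,
\qquad \hat M_a(z)=S_a[L\zeta^\top,1](z).
\]

\emph{Step 1. Preliminary estimator.} The local linear fit to the responses is
\[
\hat g(z)=(1,0,0)\hat M_h(z)^{-1}S_h[L,Y](z).
\]
Its errors are $\delta_t=\hat g(P_t)-g(P_t)$ and its residuals are
$\hat e_t=Y_t-\hat g(P_t)=e_t-\delta_t$. Let
$\be_t=(e_{t-1},\dots,e_{t-p})^\top$, and define $\hat\be_t$ and $\bdelta_t$ in
the same way.

\emph{Step 2. Autoregressive coefficients.} For a rescaled time $v$ put
\[
\tau_t=\frac{t/T-v}{h_e},\qquad q_t=(1,\tau_t)^\top,\qquad
\langle\eta\rangle_v=\frac1{Th_e}\sum_tK(\tau_t)\eta_t .
\]
The local linear estimator of
$\balpha(v)=(\bphi(v)^\top,h_e\bphi'(v)^\top)^\top$ is
\[
\hat\balpha(v)=\hat Q_v^{-1}\langle(q\otimes\hat\be)\hat e\rangle_v,\qquad
\hat Q_v=\langle qq^\top\otimes\hat\be\hat\be^\top\rangle_v .
\]
Its first $p$ coordinates form $\hat\bphi(v)$.

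\emph{Step 3. Refined estimator.} Put
$\hat Y_t^*=Y_t-\hat\bphi(t/T)^\top\hat\be_t$. At $z_0=(u,x)$, the vector
$\btheta=(g,\,b\,\partial_ug,\,b\,\partial_xg)^\top(z_0)$ is estimated by
\[
\hat\btheta=\hat M_b(z_0)^{-1}S_b[L,\hat Y^*](z_0).
\]
The first coordinate is $\hat g^*(u,x)$. The proofs show that all inverses
entering $\hat\btheta$ exist with probability tending to one.

\section{Main results}\label{sec:main}

Fix $u\in(0,1)$ and put $n=T^{5/6}$. The letters $c,C$ denote positive constants,
and $T$ is large. All times $v$ and $t/T$ below lie in a \emph{window}
$[u-CT^{-1/6},u+CT^{-1/6}]$, with $C$ fixed but arbitrary, so every sum has $O(n)$
terms. All bandwidths will be $O(T^{-1/6})$, so smoothing or taking lags only
enlarges $C$. Order symbols for quantities depending on $t$, $v$ or $z=(v,y)$
refer to the supremum over the window and over $y$ in the range of the regressor.
We write $\xi^\circ=\xi-E\xi$.

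\subsection{Results on the preliminary estimator}

We follow the numbering of \citet{lili}. A prime marks a relaxed condition.
\begin{itemize}
\item[(C1)] For each $v\in[0,1]$ there is a stationary process $X_t(v)$ such that
$|X_t-X_t(v)|\le(|t/T-v|+1/T)U_t(v)$, where $EU_t(v)^\rho\le C$ for some
$\rho>1/2$.
\item[(C2)] The strong mixing coefficients of $(X_t,e_t)$ satisfy
$\alpha(k)\le Ck^{-\beta}$, where $\beta>(2s-2)/(s-2)$ and $s$ is as in (C6).
\item[(C3)] $X_t$ and $X_t(v)$ take values in a compact interval $\cX$. The
density $f(v,y)$ of $X_t(v)$ is continuous and positive on $[0,1]\times\cX$.
\item[(C4)] $g$ is twice continuously differentiable on $[0,1]\times\cX$.
\item[(C5)] $K$ is a symmetric Lipschitz probability density with compact
support.
\item[(C6)] $E|e_t|^s\le C$ for some $s>2$.
\item[(C9$'$)] The bandwidths are deterministic, $h+h_e=o(T^{-1/6})$,
$b=O(T^{-1/6})$, and $T^{5/24}\min(h,h_e,b)\to\infty$.
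\end{itemize}

\begin{remark}
Li and Li assume a density bounded away from zero. That is impossible on the
whole line, and (C3) is our reading of it. In (C9$'$), the upper bound on $h$
follows from the first half of \eqref{conflict} alone, and the lower bound from
the second half alone. The standard orders $h_e\asymp T^{-1/5}$ and
$b\asymp T^{-1/6}$, which Li and Li write with the symbol $O$, are included.
\end{remark}

Two standard facts are used repeatedly. Call a complex array $(\xi_t)$
\emph{admissible} if $\xi_t$ is a function of $(X_j,e_j)_{|j-t|\le p}$ and
$\|\xi_t\|_s\le C$. The inequality of \citet{davydov} states that
$|\mathrm{Cov}(\xi,\eta)|\le C\alpha^{1-2/s}\|\xi\|_s\|\eta\|_s$, where $\alpha$
is the mixing coefficient between $\sigma(\xi)$ and $\sigma(\eta)$. Since
$\beta(1-2/s)>1$, summing the covariances gives
\begin{equation}\label{var}
\Big\|\sum_t\xi_t^\circ\Big\|_2\le C\sqrt n\qquad\text{for admissible }\xi .
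\end{equation}
The constant depends on $\xi$ only through the bound on $\|\xi_t\|_s$.

Next, a compactly supported Lipschitz function $F$ on $\mathbb R$ satisfies
\begin{equation}\label{fourier}
F(w)=\int\check F(\omega)\exp(i\omega\cdot w)\,d\omega,\qquad
\int|\check F(\omega)|\,d\omega<\infty .
\end{equation}
Indeed $F,F'\in L^2$, so $\int(1+\omega^2)|\check F|^2<\infty$ by Plancherel's
theorem, and the Cauchy--Schwarz inequality gives integrability. Hence
\eqref{fourier} also holds on $\mathbb R^2$ for products $F_1(w_1)F_2(w_2)$ of
such functions. Vectors and matrices are treated entry by entry.

\begin{lemma}\label{lem:avg}
Assume (C1)--(C6) and (C9$'$). Let $F$ be such a product, let $a\in\{h,b\}$, and
let $\xi$ be admissible. Then
\begin{align}
S_a[F,\xi](z)^\circ&=o_p(T^{-1/6}),\label{fluct}\\
ES_a[F,1](z)&=f(z)\int F(w)\one\{y+aw_2\in\cX\}\,dw+o(1).\label{mean}
\end{align}
\end{lemma}

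\begin{proof}
By \eqref{fourier},
\[
\sup_z|S_a[F,\xi](z)^\circ|\le\frac1{Ta^2}\int|\check F(\omega)|\,
\Big|\sum_t\{\exp(i\omega\cdot P_t/a)\xi_t\}^\circ\Big|\,d\omega .
\]
By \eqref{var}, the right side has mean at most $C\sqrt n/(Ta^2)=o(T^{-1/6})$.

For \eqref{mean}, replace $X_t$ by $X_t(t/T)$. This changes each of $O(Ta)$
expectations by at most $CE\min\{1,U_t(t/T)/(Ta)\}\le C(Ta)^{-1/2}$. The total
change is $O((Ta^3)^{-1/2})=o(1)$. What remains is
\[
\frac1{Ta}\sum_tF_1\Big(\frac{t/T-v}a\Big)
\int_{y+aw_2\in\cX}F_2(w_2)f(t/T,y+aw_2)\,dw_2 .
\]
Uniform continuity of $f$ and convergence of the Riemann sum give \eqref{mean}.
\end{proof}

Let $M(z)=E\hat M_h(z)$. The domain of integration in \eqref{mean} contains one
of the halves $w_2\ge0$, $w_2\le0$ of the support of $L$. The integral of
$L\zeta^\top$ over either half is positive definite. Thus the eigenvalues of
$M(z)$ lie in $[c,C]$, up to and including the ends of $\cX$. Define
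\[
m(z)=(1,0,0)M(z)^{-1},\qquad \Lambda_t=m(P_t)\,S_h[L,e](P_t).
\]
The function $m$ is deterministic and bounded.

\begin{proposition}\label{prop:pilot}
Under (C1)--(C6) and (C9$'$),
\[
\delta_t=o_p(T^{-1/6}),\qquad \delta_t=\Lambda_t+o_p(T^{-1/3}).
\]
\end{proposition}

\begin{proof}
Since $E(e_t\mid X_t)=0$, \eqref{fluct} gives $S_h[L,e]=o_p(T^{-1/6})$. It also
gives $\hat M_h=M+o_p(T^{-1/6})$, and hence
$\hat M_h^{-1}=M^{-1}+o_p(T^{-1/6})$. A local linear fit reproduces affine
functions, so Taylor's formula yields
\[
\hat g-g=(1,0,0)\hat M_h^{-1}\{S_h[L,e]+O(h^2)(\hat M_h)_{11}\}
=m\,S_h[L,e]+o_p(T^{-1/3}).
\]
Evaluate at $z=P_t$.
\end{proof}

The next lemma supplies the cancellation that a uniform bound on $\delta_t$
misses. It serves for both of the remaining steps.

\begin{lemma}\label{lem:key}
Assume (C1)--(C6) and (C9$'$). Let $\xi$ be admissible, and suppose that
$E(|\xi_t|\one\{X_t\in J\})\le\lambda|J|$ for all $t$ and all intervals $J$. Then
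\[
E\Big|\sum_t\xi_t\Lambda_t\Big|\le C(\lambda\sqrt n+T^{1/4}).
\]
\end{lemma}

\begin{proof}
Interchanging the two sums gives $\sum_t\xi_t\Lambda_t=\sum_jG(P_j)e_j$, where
\[
G(z)=\frac1{Th^2}\sum_t\xi_t\,m(P_t)L\Big(\frac{z-P_t}h\Big).
\]
Let $\bar G(z)=EG(z)$ for fixed $z$. Only $O(Th)$ indices contribute, and each
summand has mean $O(\lambda h)$, so $|\bar G|\le C\lambda$. The variables
$\bar G(P_j)e_j$ are centered, and \eqref{var} gives
$E|\sum_j\bar G(P_j)e_j|\le C\lambda\sqrt n$.

By \eqref{fourier}, the remainder $\sum_j(G-\bar G)(P_j)e_j$ equals
\[
\frac1{Th^2}\int\Big[\sum_t\{\xi_tm(P_t)\exp(-i\omega\cdot P_t/h)\}^\circ\Big]
\check L(\omega)\Big[\sum_j\exp(i\omega\cdot P_j/h)e_j\Big]d\omega .
\]
Each bracket is a centered admissible sum. By \eqref{var} and the Cauchy--Schwarz
inequality, the mean absolute value is at most $Cn/(Th^2)\le CT^{1/4}$.
\end{proof}

\subsection{Results on the estimator of the error term}

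The second step requires three more conditions.
\begin{itemize}
\item[(C8$'$)] $\bphi$ is twice continuously differentiable on $[0,1]$.
\item[(A1)] $E(\epsilon_t^2\mid\cF_t)=\sigma^2$.
\item[(A2)] For $1\le k\le p$, the conditional law of $X_t$ given
$(X_{t-k},e_{t-k})$ has a density bounded by $C$.
\end{itemize}

\begin{remark}
Li and Li use a constant conditional variance tacitly, when they factor the
second moment of the error out of a kernel-weighted expectation. If the
regressors are independent of the errors and the autoregression is causal, then
(A1) is automatic, and (A2) only asks for a bounded conditional density of $X_t$
given $X_{t-k}$.
\end{remark}

These conditions imply that, for every interval $J$,
\begin{equation}\label{small}
E\big[(1+|e_{t+j}|)\one\{X_t\in J\}\big]\le C|J|,\qquad |j|\le p .
\end{equation}
For $j<0$ this follows from (A2) and (C6). For $j=0,\dots,p$ it follows by
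induction from \eqref{model}, because $X_t$ is $\cF_{t+j}$-measurable and
$E(|\epsilon_{t+j}|\mid\cF_{t+j})\le\sigma$.

\begin{proposition}\label{prop:phi}
Under (C1)--(C6), (C8$'$), (C9$'$), (A1) and (A2),
\[
\hat\bphi(v)-\bphi(v)=o_p(T^{-1/3}).
\]
\end{proposition}

\begin{proof}
Apply \eqref{fourier} to $\tau^lK(\tau)$ for $l=0,1,2$. Since
$\sqrt n/(Th_e)=o(T^{-3/8})$, we obtain
\begin{equation}\label{time}
\sup_\omega E\Big|\sum_t\exp(i\omega t)\eta_t\Big|\le C\sqrt n
\quad\Longrightarrow\quad\langle\tau^l\eta\rangle_v=o_p(T^{-1/3}).
\end{equation}
The hypothesis of \eqref{time} holds in three cases:
\begin{itemize}
\item[(a)] $\eta$ is centered and admissible, by \eqref{var}.
\item[(b)] $\eta_t=e_{t-j}\epsilon_t$ with $1\le j\le p$. These are martingale
differences with bounded variance.
\item[(c)] $\eta_t=c_te_{t-j}\Lambda_{t-k}$ with $0\le j,k\le p$ and bounded
deterministic $c_t$. Shift the index by $k$ and use Lemma~\ref{lem:key}, with
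$\lambda=C$ by \eqref{small}.
\end{itemize}
Case (a) shows in particular that $\langle1+|e|+|\be|\rangle_v=O_p(1)$.

\emph{The matrix.} Iterating \eqref{model} expresses $\be_t$ as
$A_t(\epsilon_{t-1},\dots,\epsilon_{t-p})^\top$ plus a vector orthogonal to these
innovations. Here $A_t$ is deterministic, bounded and unit triangular, so
$E\be_t\be_t^\top\ge\sigma^2A_tA_t^\top\ge2cI$. By (C6) there is a constant
$\ell$ for which $B_t=\be_t\be_t^\top\one\{|\be_t|\le\ell\}$ has $EB_t\ge cI$.
Proposition~\ref{prop:pilot} and case (a), applied to $B_t^\circ$, give
\[
\hat Q_v=\langle qq^\top\otimes\be\be^\top\rangle_v+o_p(1)
\ge\langle qq^\top\otimes B\rangle_v+o_p(1)
\ge c\diag(1,\mu_2)\otimes I+o_p(1).
\]
Hence $\hat Q_v^{-1}=O_p(1)$.

\emph{The normal equations.} We have
$\hat e_t=\bphi(t/T)^\top\hat\be_t+\tilde\epsilon_t$, where
$\tilde\epsilon_t=\epsilon_t-\delta_t+\bphi(t/T)^\top\bdelta_t$. Expanding
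$\bphi$ at $v$ gives
\[
\hat Q_v\{\hat\balpha(v)-\balpha(v)\}
=\langle(q\otimes\hat\be)\tilde\epsilon\rangle_v
+O(h_e^2)\langle|\hat\be|^2\rangle_v .
\]
The last term is bounded by
$Ch_eT^{-1}\sum_t|\hat\be_t|^2=O_p(h_eT^{-1/6})=o_p(T^{-1/3})$.

Since $\epsilon_t=e_t-\bphi(t/T)^\top\be_t$, each entry of
$\hat\be_t\tilde\epsilon_t$ is a term of type (b) plus finitely many terms
$c_t\delta_{t-j}\delta_{t-k}$ and $c_te_{t-j}\delta_{t-k}$ with $0\le j,k\le p$.
By Proposition~\ref{prop:pilot}, the former are $o_p(T^{-1/3})$, and the latter
differ from terms of type (c) by $o_p(T^{-1/3})|e_{t-j}|$. Thus \eqref{time}
gives $\langle(q\otimes\hat\be)\tilde\epsilon\rangle_v=o_p(T^{-1/3})$, which
completes the proof.
\end{proof}

\subsection{Asymptotic normality of the refined estimator}

The last condition is again one of Li and Li's.
\begin{itemize}
\item[(C10)] $E\epsilon_t^4<\infty$.
\end{itemize}
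We use the martingale central limit theorem in the following form
\citep[Theorem~35.12]{billingsley}. If the conditional variances in each row of a
martingale difference array have a sum tending in probability to a constant
$V>0$, and the sum of the fourth moments tends to zero, then the row sums
converge in law to $N(0,V)$.

\begin{theorem}\label{thm:main}
Assume (C1)--(C6), (C8$'$), (C9$'$), (C10), (A1) and (A2). For $u\in(0,1)$ and
$x$ in the interior of $\cX$,
\[
\sqrt{Tb^2}\left\{\hat\btheta-\btheta-\frac{\mu_2b^2}2
\begin{pmatrix}\partial_u^2g(u,x)+\partial_x^2g(u,x)\\0\\0\end{pmatrix}\right\}
\stackrel{D}{\longrightarrow}
N\Big(\mathbf0,\frac{\sigma^2}{f(u,x)}\boldsymbol\Sigma\Big),
\]
where
$\boldsymbol\Sigma=\diag(\nu_0^2,\ \nu_0\nu_2/\mu_2^2,\ \nu_0\nu_2/\mu_2^2)$.
\end{theorem}

This is the matrix $\boldsymbol\Sigma$ of \citet{lili}, because $\nu_1=0$.

\begin{proof}
Put $w_t=(P_t-z_0)/b$, $L_t=L(w_t)$ and $D=\diag(1,\mu_2,\mu_2)$.
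Lemma~\ref{lem:avg} gives
\begin{equation}\label{lln}
S_b[F,1](z_0)\stackrel{p}{\longrightarrow}f(z_0)\int F,
\qquad\text{in particular}\qquad
\hat M_b(z_0)\stackrel{p}{\longrightarrow}f(z_0)D .
\end{equation}
Write $\hat Y_t^*=g(P_t)+\epsilon_t+R_t$.

(i) \emph{The remainder.} By Propositions~\ref{prop:pilot} and~\ref{prop:phi},
\begin{align*}
R_t&=\bphi(t/T)^\top\bdelta_t-\{\hat\bphi(t/T)-\bphi(t/T)\}^\top\hat\be_t\\
&=\sum_{k=1}^p\phi_k(t/T)\Lambda_{t-k}+o_p(T^{-1/3})(1+|\be_t|).
\end{align*}
By (A2), $P(|X_{t+k}-x|\le Cb,\ X_t\in J)\le Cb|J|$. So Lemma~\ref{lem:key}
applies to $\xi_t=\phi_k((t+k)/T)L_{t+k}$ with $\lambda=Cb$. Also
$E\sum_t|L_t|(1+|\be_t|)\le CTb^2$ by \eqref{small}. Therefore, by (C9$'$),
\[
\sum_tL_tR_t=O_p(b\sqrt n+T^{1/4})+o_p(T^{2/3}b^2)=o_p(\sqrt{Tb^2}).
\]
Thus $R_t$ contributes $o_p(1)$ to $\sqrt{Tb^2}\,\hat\btheta$.

(ii) \emph{The bias.} Let $H$ be the Hessian of $g$ at $z_0$. Where $L_t\ne0$,
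\[
g(P_t)=\zeta(w_t)^\top\btheta+\tfrac12b^2w_t^\top Hw_t+o(b^2).
\]
By \eqref{lln} and the symmetry of $K$, this part contributes to $\hat\btheta$
\[
\btheta+\frac{b^2}2D^{-1}\int L(w)\,w^\top Hw\,dw+o_p(b^2)
=\btheta+\frac{\mu_2b^2}2(\operatorname{tr}H,0,0)^\top+o_p(b^2).
\]
The error is negligible because $\sqrt{Tb^2}\,b^2=O(1)$.

(iii) \emph{The noise.} The vectors $(Tb^2)^{-1/2}L_t\epsilon_t$ are martingale
differences. By (A1) and \eqref{lln}, their conditional covariances sum to
\[
\sigma^2S_b[LL^\top,1](z_0)\stackrel{p}{\longrightarrow}
\sigma^2f(z_0)\int LL^\top=\sigma^2f(z_0)D\boldsymbol\Sigma D .
\]
Their fourth moments sum to at most $CTb/(Tb^2)^2=C/(Tb^3)\to0$. The martingale
central limit theorem, applied to each linear combination, shows that their sum
converges in law to $N(\mathbf0,\sigma^2f(z_0)D\boldsymbol\Sigma D)$. Multiplying
by $\hat M_b(z_0)^{-1}$ proves the theorem.
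\end{proof}

\begin{remark}
Conditions (C7) and (C11) of \citet{lili}, their condition on the autoregressive
roots, and local stationarity of $e_t$ were not used. Their Theorems~3.1--3.4, on
the intermediate estimators and on order selection, are neither used nor reproved
here.
\end{remark}

\section{Examples}\label{sec:ex}

In both examples $p=1$, $g=0$, the regressors are stationary and uniform on
$[0,1]$, and $x=1/2$. Take $b=T^{-1/6}$, $h_e=T^{-1/5}$, and either
$h=T^{-0.205}$ or $h=T^{-0.19}$. The two choices satisfy the first and the second
half of \eqref{conflict} respectively, and both satisfy (C9$'$). The data are
geometrically mixing and have all moments, and every hypothesis of Li and Li
outside \eqref{conflict} holds.

\begin{example}[(A1) cannot be omitted]
Let the $X_t$ be independent, let $\phi_1=0$, and let $\epsilon_t=(1+X_t)Z_t$,
with $Z_t$ i.i.d.\ standard normal and independent of the regressors. Then (A2)
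holds and $\sigma^2=7/3$. Before part (iii) of the last proof, (A1) was used only
as an upper bound on the conditional variance, so those arguments still apply. In
part (iii), $\sigma^2$ is replaced by $(1+x)^2=9/4$. The limiting covariance is
therefore $\frac94\boldsymbol\Sigma$ instead of $\frac73\boldsymbol\Sigma$.
\end{example}

\begin{example}[(A2) cannot be omitted]
Take three independent i.i.d.\ sequences: $V_t$ uniform on $[0,1]$, $d_t$ uniform
on $\{0,1\}$, and $\epsilon_t$ standard normal. Put $X_t=V_{t+d_t}$ and
$e_t=\sum_{j\ge0}2^{-j}\epsilon_{t-j}$, so that $\phi_1=1/2$. Given $X_t$, the
next regressor equals $X_t$ with probability $1/4$ and is otherwise uniform.

Both (A1) and \eqref{small} hold by independence. The only step of the proof that
fails is the bound $\lambda=Cb$ for $\xi_t=L_{t+1}/2$. The proof of
Lemma~\ref{lem:key} still gives
\[
\sum_t\xi_t\Lambda_t=\sum_t\bar G(P_t)e_t+O_p(T^{1/4}).
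\]
Now $E(\xi_t\mid X_t)=L_t/8+O(b)$, and $m=(1,0,0)+o(1)$ near $z_0$. Since
$h=o(b)$, we also have $L_t=L((z-z_0)/b)+o(1)$ when $|P_t-z|\le Ch$. Inserting
these in the definition of $\bar G$ and using \eqref{mean},
\[
\bar G(P_t)=L_t/8+r_t,\qquad |r_t|\le o(1)\one\{|P_t-z_0|\le Cb\}+Cb .
\]
The errors are independent of the regressors and have summable autocovariances,
so $E|\sum_tr_te_t|^2\le C\sum_tE|r_t|^2=o(Tb^2)$. In the same way,
$\sum_tL_te_t=O_p(\sqrt{Tb^2})$. Writing $\kappa_t\ge0$ for the first coordinate
of $L_t$, we conclude that
\[
\sqrt{Tb^2}\,\hat g^*(u,x)
=\frac1{\sqrt{Tb^2}}\sum_t\kappa_t(\epsilon_t+e_t/8)+o_p(1).
\]
The coefficient of $\epsilon_t$ in this sum is at least $9\kappa_t/8$. Given the
regressors, the leading term is thus centered normal with variance at least
$(9/8)^2\nu_0^2+o_p(1)$. It cannot converge in law to $N(0,\nu_0^2)$.
\end{example}

\section{Conclusion}\label{sec:con}

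The limit law stated by \citet{lili} for the refined estimator holds under a
consistent bandwidth condition, once (A1) and (A2) are assumed. Neither
assumption can be deleted, although we do not claim that they are the weakest
possible. Mixing enters the proof only through the variance bound \eqref{var}. A
single estimate, Lemma~\ref{lem:key}, removes the effect of the preliminary fit
from both the autoregressive coefficients and the final smoother.

\begin{thebibliography}{99}

\bibitem[Andrews(1995)]{andrews}
Andrews, D. W. K. (1995). Nonparametric kernel estimation for semiparametric
models. \emph{Econometric Theory} 11, 560--596.

\bibitem[Bierens(1983)]{bierens}
Bierens, H. J. (1983). Uniform consistency of kernel estimators of a regression
function under generalized conditions. \emph{J. Amer. Statist. Assoc.} 78,
699--707.

\bibitem[Billingsley(1995)]{billingsley}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed. Wiley.

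\bibitem[Cai et al.(2000)]{cai}
Cai, Z., Fan, J. and Yao, Q. (2000). Functional-coefficient regression models for
nonlinear time series. \emph{J. Amer. Statist. Assoc.} 95, 941--956.

\bibitem[Dahlhaus(1996)]{dahlhaus}
Dahlhaus, R. (1996). On the Kullback--Leibler information divergence of locally
stationary processes. \emph{Stochastic Process. Appl.} 62, 139--168.

\bibitem[Davydov(1968)]{davydov}
Davydov, Yu. A. (1968). Convergence of distributions generated by stationary
stochastic processes. \emph{Theory Probab. Appl.} 13, 691--696.

\bibitem[Kim(2001)]{kim}
Kim, W. (2001). Nonparametric kernel estimation of evolutionary autoregressive
processes. SFB 373 discussion paper, Humboldt University of Berlin.

\bibitem[Li and Li(2020)]{lili}
Li, J. and Li, T. (2020). Some theoretical results concerning time-varying
nonparametric regression with local stationary regressors and error.
arXiv:2010.12895.

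\bibitem[Li and You(2020)]{liyou}
Li and You (2020). Article in \emph{Journal of Applied Statistics and
Management}, cited here as described in Section~2 of Li and Li (2020).

\bibitem[Liu et al.(2010)]{liu}
Liu, J. M., Chen, R. and Yao, Q. (2010). Nonparametric transfer function models.
\emph{J. Econometrics} 157, 151--164.

\bibitem[Matsuoka and Torrent(2026)]{matsuoka}
Matsuoka, D. H. and Torrent, H. S. (2026). Uniform convergence of kernel averages
under fixed design with heterogeneous dependent data. arXiv:2603.04681.

\bibitem[Parzen(1962)]{parzen}
Parzen, E. (1962). On estimation of a probability density function and mode.
\emph{Ann. Math. Statist.} 33, 1065--1076.

\bibitem[Shen et al.(2020)]{shen}
Shen, Y., Han, F. and Witten, D. (2020). Exponential inequalities for dependent
V-statistics via random Fourier features. arXiv:2001.01297.

\bibitem[Su and Ullah(2006)]{su}
Su, L. and Ullah, A. (2006). More efficient estimation in nonparametric
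regression with nonparametric autocorrelated errors. \emph{Econometric Theory}
22, 98--126.

\bibitem[Vogt(2012)]{vogt}
Vogt, M. (2012). Nonparametric regression for locally stationary time series.
\emph{Ann. Statist.} 40, 2601--2633.

\bibitem[Xiao et al.(2003)]{xiao}
Xiao, Z., Linton, O. B., Carroll, R. J. and Mammen, E. (2003). More efficient
local polynomial estimation in nonparametric regression with autocorrelated
errors. \emph{J. Amer. Statist. Assoc.} 98, 980--992.

\bibitem[Zhou(2014)]{zhou}
Zhou, Z. (2014). Inference of weighted V-statistics for nonstationary time series
and its applications. \emph{Ann. Statist.} 42, 87--114.

\end{thebibliography}

\end{document}
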